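\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Att}{\mathcal{A}}

\title{Size and Complexity of Disjunctive Databases for Repairs\\ under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molinaro, Chomicki and Marcinkowski showed that the repairs of a database under denial constraints are the minimal models of a canonical disjunctive database, and gave an exponential algorithm for it. We study its size and the cost of computing it for a fixed set of functional dependencies. For subset repairs of $n$ facts, the worst-case number of disjunctions is $n$, $\Theta(3^{n/3})$ or $2^{n-o(n)}$, and we determine which case holds for every set of dependencies. For cardinality-based repairs we prove a dichotomy. The disjunctions can be listed with polynomial delay and space if the dependencies are \emph{simplifiable}, a condition known from the computation of a single repair. Otherwise there is no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. For subset repairs we give an output-quasi-polynomial algorithm for all simplifiable sets, which include any two keys. With three or more minimal keys no such algorithm exists, unless every problem in NP can be solved in quasi-polynomial time.
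\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can be read as a description of several consistent databases, its \emph{repairs}~\cite{ABC}. Under functional dependencies these are the consistent subsets that are maximal under inclusion (\emph{S-repairs}) or of maximum cardinality (\emph{C-repairs})~\cite{LB}. One way to store all the repairs is to write down disjunctions of facts whose minimal models they are.

\begin{example}
In the following relation both attributes are keys.
\begin{center}
\begin{tabular}{c|c|c|}
\cline{2-3}
 & \emph{Employee} & \emph{Desk}\\
\cline{2-3}
$t_1$ & ann & 1\\
$t_2$ & bob & 1\\
$t_3$ & bob & 2\\
$t_4$ & carl & 2\\
\cline{2-3}
\end{tabular}
\end{center}
The repairs $\{t_1,t_3\}$, $\{t_1,t_4\}$ and $\{t_2,t_4\}$ are the minimal models of $\{t_1\vee t_2,\ t_3\vee t_4,\ t_1\vee t_4\}$. The last disjunction relates two facts that do not conflict with each other.
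\end{example}

Molinaro, Chomicki and Marcinkowski~\cite{MCM} proved that under denial constraints there is a least such representation, the \emph{canonical} disjunctive database, and gave an algorithm for it. The algorithm discards redundant disjunctions only at the end, and no bound in terms of the output size is given for it. For $n$ facts they bound the number of disjunctions by $2^n-1$. They show that the size is linear for one key, and they give examples with $2^{n/2}$ disjunctions for one non-key dependency and $2^{n/3+o(n)}$ for two keys.

In this paper we strengthen both the algorithm and the size bounds for a fixed set $F$ of functional dependencies.
\begin{enumerate}
\item We classify every $F$ by size (Theorem~\ref{th:size}). For S-repairs, the worst-case number of disjunctions is $n$ if $F$ amounts to one key. It is $\Theta(3^{n/3})$ if $F$ amounts to any other set with nested left-hand sides. In all remaining cases it is $2^{n-o(n)}$, so the general upper bound is nearly attained already with two keys.
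\item For C-repairs we classify every $F$ by complexity (Theorem~\ref{th:card}). If $F$ is \emph{simplifiable} (Section~\ref{sec:rel}), the disjunctions can be listed with polynomial delay and space. Otherwise no algorithm is polynomial in the input and output together, unless $\mathrm{P}=\mathrm{NP}$.
\item For S-repairs and simplifiable $F$, we compute the $N$ disjunctions in time $2^{O(\log^4(n+N))}$ (Theorem~\ref{th:quasi}). This covers two keys. Three minimal keys rule out any quasi-polynomial bound in $n+N$, unless NP has quasi-polynomial algorithms (Theorem~\ref{th:three}).
\end{enumerate}
The third classification covers all sets of keys, but not all sets of functional dependencies.

The two conditions on $F$ come from other problems. Livshits, Kimelfeld and Wijsen~\cite{LKW} showed that nested left-hand sides characterize the tractable cases of counting S-repairs. Livshits, Kimelfeld and Roy~\cite{LKR} introduced the simplification rules to classify the problem of finding one C-repair. We use their decomposition of a database and the fact-wise reductions of both papers.

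The canonical disjunctions are the minimal transversals of the family of repairs. For an explicitly listed family, minimal transversals can be generated in output-quasi-polynomial time~\cite{FK}, but not in output-polynomial time under the Exponential Time Hypothesis~\cite{KKW}. These results do not settle our problem, where the family is implicit and can be exponentially larger than both input and output. Minimal transversals of the maximal cliques of a graph, which correspond to the case of S-repairs, are studied in~\cite{BGMU}. The closest algorithmic result is due to Boros, Elbassioni and Gurvich~\cite{BEG}, who list the minimal transversals of the perfect matchings of a bipartite graph with polynomial delay. We extend it to maximum-weight matchings. Inclusion-maximal matchings require a different method.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:tools} gives a general algorithm and reduces the problem to a few classes of graphs. Section~\ref{sec:fd} treats the size and the computation for S-repairs, and Section~\ref{sec:card} treats the computation for C-repairs. Section~\ref{sec:concl} lists what remains open.

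\section{Preliminaries}\label{sec:prelim}

\subsection{Relational databases}\label{sec:rel}

Functional dependencies act on each relation separately, so a database $D$ is a single nonempty relation with attribute set $\Att$ and $n$ facts. Attribute domains are infinite. We write $X^+$ for the closure of $X\subseteq\Att$ under a set $F$ of functional dependencies, and call $X$ \emph{violating} if $X^+\neq X$. A \emph{key} is a dependency $X\to\Att$, possibly with $X=\Att$. The set $F$ is a \emph{chain} if its left-hand sides are totally ordered by inclusion.

Let $F-X$ result from erasing the attributes of $X$ from $\Att$ and from all dependencies. On facts that agree on $X$, the sets $F$ and $F-X$ impose the same constraints. A \emph{split} is a pair $(X_1,X_2)$ such that $X_1\cup X_2\neq\emptyset$, $X_1^+=X_2^+$, and every violating set contains $X_1$ or $X_2$. We call $F$ \emph{simplifiable} if it has no violating set, or has a split for which $F-(X_1\cup X_2)$ is simplifiable. Erasing a split merges the three rules of~\cite{LKR} (common left-hand side, consensus and marriage) into one. Chains and sets of two keys are simplifiable.

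\subsection{Inconsistent databases}

Two facts \emph{conflict} if together they violate $F$, that is, if the set of attributes on which they agree is violating. The S-repairs and C-repairs are the maximal and the maximum independent sets of the resulting \emph{conflict graph}. In any graph, $\Gamma(X)$ is the set of neighbours of the vertices of $X$.

\subsection{Disjunctive databases}

We identify a disjunction with its set of facts. A \emph{model} of a set of disjunctions is a set meeting each of them. Given a family of sets, a set is \emph{valid} if it meets every member of the family. A minimal valid set is a \emph{prime}.

Under either semantics the repairs form an antichain, so they are the minimal models of their primes~\cite{Berge}. By~\cite[Theorem~2]{MCM}, a set of disjunctions none of which contains another is included in every set of disjunctions with the same minimal models. Hence \emph{the canonical disjunctive database is the set of primes}. We write $N$ for their number.

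We often use the following observation about the maximal matchings of a graph.
\begin{quote}
(M) A set $Q$ of edges is not valid if and only if some matching avoids $Q$ and covers an end of every edge of $Q$.
\end{quote}
Indeed, a maximal matching that avoids $Q$ has this property. Conversely, every extension of such a matching still avoids $Q$.

\subsection{Computational complexity}

The set $F$ is fixed. An algorithm is \emph{output-polynomial} or \emph{output-quasi-polynomial} if its time is polynomial or quasi-polynomial in $n+N$. It has \emph{polynomial delay} if the time before the first output, between outputs and after the last output is polynomial in $n$.

We say that computing the canonical database is \emph{hard} if an output-polynomial algorithm would imply $\mathrm{P}=\mathrm{NP}$, and an output-quasi-polynomial one would give quasi-polynomial algorithms for NP. The following criterion is standard~\cite{LLR}.

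\begin{lemma}\label{lem:hard}
Suppose that formulas $\varphi$ from an NP-complete satisfiability problem are mapped in polynomial time to a database $D$ and a set $Q\subseteq D$. Suppose that $Q$ is valid exactly when $\varphi$ is unsatisfiable, and that in this case $N$ is polynomially bounded. Then computing the canonical database is hard.
\end{lemma}

\begin{proof}
Run the algorithm for the time it would need if $\varphi$ were unsatisfiable. If it does not stop, $\varphi$ is satisfiable. If it stops, check whether $Q$ contains a prime.
\end{proof}

\section{Computing the canonical disjunctive database}\label{sec:tools}

We begin with S-repairs. Given a set $\mathcal L$ of primes, a \emph{candidate} is one of the following sets:
\begin{itemize}
\item a fact together with all the facts that conflict with it;
\item a set $(P\cup P')\setminus\{u,v\}$, where $u$ and $v$ conflict, $P,P'\in\mathcal L$, $P\cap\{u,v\}=\{u\}$ and $P'\cap\{u,v\}=\{v\}$.
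\end{itemize}
These are the two rules of~\cite{MCM}; the second is also a case of the criterion of~\cite{BGH}. Our only change is to minimize each new disjunction at once.

\medskip\hrule\medskip
\noindent\textbf{Algorithm 1}\\
\textbf{Input:} a conflict graph and a test for validity with respect to the S-repairs\\
\textbf{Output:} the canonical disjunctive database\\[2pt]
1:\quad $\mathcal L:=\emptyset$\\
2:\quad while some candidate $Q$ contains no member of $\mathcal L$\\
3:\qquad for each $u\in Q$: if $Q\setminus\{u\}$ is valid then $Q:=Q\setminus\{u\}$\\
4:\qquad add $Q$ to $\mathcal L$\\
5:\quad return $\mathcal L$
\medskip\hrule\medskip

\begin{proposition}\label{pro:alg}
Algorithm 1 returns all the primes, using at most $nN$ validity tests and additional time polynomial in $n+N$.
\end{proposition}

\begin{proof}
Candidates of the first kind are valid because repairs are maximal. Those of the second kind are valid because no repair contains both $u$ and $v$. So each iteration adds a new prime.

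Let $M$ be a minimal model of the final $\mathcal L$. It meets every candidate. If two facts $u,v\in M$ conflicted, minimality would give $P,P'\in\mathcal L$ with $P\cap M=\{u\}$ and $P'\cap M=\{v\}$, and hence a candidate disjoint from $M$. Thus $M$ is consistent, and candidates of the first kind make it a repair. The complement of a prime $P$ contains no repair, so it is not a model of $\mathcal L$. Hence $P$ contains a member of $\mathcal L$, and so $P\in\mathcal L$.
\end{proof}

Next we reduce simplifiable sets to matchings. Given a split $(X_1,X_2)$, let $H$ be the bipartite graph whose sides are the $X_1$-values and the $X_2$-values of $D$. It has an edge $e$ for each pair of values that occur together. The facts with that pair form the \emph{block} $D_e$. The weight of $e$ is the size of a C-repair of $D_e$.

\begin{lemma}\label{lem:blocks}
Under either semantics, the primes of $D$ are the sets $\bigcup_{e\in P}P_e$, where each $P_e$ is a prime of $D_e$. Here $P$ ranges over the primes of the maximal matchings of $H$ for S-repairs, and over those of the maximum-weight matchings for C-repairs. Each prime of $D$ arises once.
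\end{lemma}

\begin{proof}
By the definition of a split, facts in different blocks conflict exactly when their edges share an end. So a repair of $D$ is obtained by choosing a matching of the stated kind and a repair of each of its blocks. Consequently $Q\subseteq D$ is valid if and only if the edges $e$ for which $Q\cap D_e$ is valid in $D_e$ form a valid set in $H$. The minimal such $Q$ are the stated unions, and each determines $P$ and the $P_e$.
\end{proof}

For lower bounds we need databases with prescribed conflict graphs. A \emph{grid graph} is a finite set of triples, two of which are adjacent when they differ in exactly one coordinate. A CNF is \emph{monotone} if all literals within a clause have the same sign. Its \emph{occurrence graph} has the occurrences of literals as vertices. Two are adjacent if they lie in the same clause or are complementary. We say that $F$ \emph{realizes} a class of graphs if, from the description of a member, we can compute in polynomial time a database with that conflict graph.

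\begin{lemma}\label{lem:realize}
The set $F$ realizes every class that some $F-X$ realizes. It also realizes:
\begin{enumerate}
\item[(a)] complete multipartite graphs, if some violating $X$ has $X^+\neq\Att$;
\item[(b)] line graphs of bipartite graphs, if two violating sets have a non-violating intersection;
\item[(c)] grid graphs, if there are at least three minimal violating sets;
\item[(d)] occurrence graphs of monotone CNFs, if there are minimal violating sets $X_1,X_2$ with $X_1\not\subseteq X_2^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, fill the attributes of $X$ with a constant.

For the others, describe each vertex by coordinates $f_1,\dots,f_k$ and choose sets $Z_1,\dots,Z_k\subsetneq\Att$. The fact representing a vertex holds, in attribute $A$, a code for the list of those $f_i$ with $A\notin Z_i$. Two facts then agree exactly on the intersection of the $Z_i$ over the coordinates in which they differ. In particular, distinct vertices give distinct facts.

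In (a), use $X$ for the part and $X^+$ for the index within the part. In (b), use the two violating sets for the two ends of an edge. In (c), use three minimal violating sets; no intersection of two or three of them is violating.

In (d), use $X_1$ for the variable, $X_2$ for the sign and $X_2^+$ for the clause. Occurrences in one clause agree on $X_1$. Complementary occurrences agree on $X_2$, and occurrences of the same literal agree on $X_2^+$. All other pairs agree on a proper subset of $X_1$. Only the first two kinds of pairs conflict.
\end{proof}

\section{Functional dependencies}\label{sec:fd}

We first determine the worst-case size. We then consider the computation for S-repairs, with two keys and with three.

\paragraph{Size.}
The S-repairs of a binary relation with two keys are the maximal matchings of a bipartite graph. They can have almost as many primes as there are sets of facts.

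\begin{proposition}\label{pro:large}
For all large $n$ there is a bipartite graph with $n$ edges whose maximal matchings have $2^{n-O(n^{4/5}\log n)}$ primes.
\end{proposition}

\begin{proof}
Let $k$ be even and $d=k^2$. Let $\ell$ range over $1,\dots,k$ and $i,j$ over $1,\dots,d$. One side has vertices $a_{\ell i}$, $g_{\ell j}$ and $r_0,\dots,r_{d-1}$. The other has $b_{\ell j}$, $p_i$, $q_j$ and $s_1,\dots,s_{k/2-1}$. The edges are:
\begin{itemize}
\item the \emph{main} edges $a_{\ell i}b_{\ell j}$, which fall into $d^2$ groups of size $k$ according to $(i,j)$;
\item the edges $a_{\ell i}p_i$ and $g_{\ell j}q_j$, which form a set $Q_0$;
\item all edges $a_{\ell i}s_h$, $g_{\ell j}b_{\ell j}$ and $r_0q_j$, and all edges $r_hp_i$ with $h\geq1$.
\end{itemize}
Let $T$ be a set of main edges. We claim that $Q_0\cup T$ is valid if and only if $T$ has at least $k/2$ edges in every group.

Suppose that a maximal matching avoids $Q_0\cup T$. It can match the $p_i$ only to $r_1,\dots,r_{d-1}$. So it misses some $p_i$, and therefore covers $a_{\ell i}$ for all $\ell$. Likewise there is a $j$ such that it misses every $q_{j'}$ with $j'\neq j$. It must then contain every $g_{\ell j'}b_{\ell j'}$ with $j'\neq j$. Hence $a_{\ell i}$ is matched to $b_{\ell j}$ or to some $s_h$, and $T$ has fewer than $k/2$ edges in group $(i,j)$.

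Conversely, suppose that $T$ has fewer than $k/2$ edges in group $(i,j)$. Match the $p_{i'}$ with $i'\neq i$ to $r_1,\dots,r_{d-1}$, and match $q_j$ to $r_0$. Match $a_{\ell i}$ to $b_{\ell j}$ if that edge is not in $T$, and to its own $s_h$ otherwise. Match each remaining $b_{\ell j'}$ to $g_{\ell j'}$. By (M), $Q_0\cup T$ is not valid. This proves the claim.

If $T$ has exactly $k/2$ edges in every group, every prime inside $Q_0\cup T$ therefore contains $T$. This gives at least $\binom{k}{k/2}^{d^2}\geq 2^{k^5-k^4\log_2(k+1)}$ primes, with $k^5+O(k^4)$ edges. For a given $n$, take the largest $k$ that fits and add $O(k^4)$ isolated edges.
\end{proof}

\begin{theorem}\label{th:size}
Let $F$ be a set of functional dependencies. Let $N_F(n)$ be the largest number of canonical disjunctions for the S-repairs of a database with $n$ facts.
\begin{enumerate}
\item If $F$ is equivalent to one key, then $N_F(n)=n$.
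\item If $F$ is equivalent to a chain but not to one key, then $3^{\lfloor n/3\rfloor}\leq N_F(n)\leq 3^{n/3}$.
\item Otherwise $N_F(n)=2^{n-O(n^{4/5}\log n)}$.
\end{enumerate}
The first two statements also hold for C-repairs.
\end{theorem}

\begin{proof}
(1) The primes are the groups of facts with the same key value~\cite[Proposition~1]{MCM}.

(2) A chain has only $P_4$-free conflict graphs~\cite{LKW}. So a database with at least two facts divides into two nonempty parts, with either no conflicts or all possible conflicts between them. Let the parts have $N_1$ and $N_2$ primes. Under either semantics, $N=N_1+N_2$ in the first case and $N\leq N_1N_2$ in the second. The number of maximal cliques satisfies the same recurrences with equality, and it is at most $3^{n/3}$~\cite{MM}.

The chain has a least violating set $X$. Here $X^+\neq\Att$, since otherwise $F$ is equivalent to the key $X$. By Lemma~\ref{lem:realize}(a) we can take a complete multipartite conflict graph with $\lfloor n/3\rfloor$ parts of size three and at most one smaller part. Each part of size three is a repair, and a prime chooses one fact from each repair.

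(3) Suppose that the violating sets are closed under intersection. Let $X_1$ be the least violating set. Let $X_{i+1}$ be the least violating set containing $X_i^+$, as long as there is one. For any violating $X$, the last $i$ with $X_i\subseteq X$ satisfies $X_i^+\not\subseteq X$. So the chain $\{X_i\to X_i^+\}$, which $F$ implies, is equivalent to $F$. As this is excluded, Lemma~\ref{lem:realize}(b) and Proposition~\ref{pro:large} apply.
\end{proof}

\begin{corollary}
Under either semantics, the canonical database has polynomial size for all $D$ if and only if $F$ is equivalent to one key.
\end{corollary}

\begin{proof}
Only C-repairs in case (3) remain. By~\cite[Proposition~5]{MCM} there are binary relations with two keys, $3m$ facts and at least $2^m$ primes for their C-repairs. Apply Lemma~\ref{lem:realize}(b).
\end{proof}

\paragraph{Two keys.}
Let $H$ be a bipartite graph with $n\geq2$ edges and no isolated vertices, whose maximal matchings have $N$ primes. Algorithm 1 needs a validity test. We show that a valid set can be difficult to verify only when $N$ is large. The first step is a source of many primes.

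\begin{lemma}\label{lem:dense}
Let $W$ be one side of a connected subgraph of $H$ of minimum degree at least $2t+1$. If a matching $M$ of $H$ misses $W$ and covers $\Gamma(W)$, then $N\geq2^t$.
\end{lemma}

\begin{proof}
Choose greedily distinct vertices $x_0,\dots,x_t\in\Gamma(W)$ and $y_1,\dots,y_t,p_0,\dots,p_t\in W$ such that all $x_0y_i$, $x_iy_i$ and $x_ip_i$ are edges. For $J\subseteq\{1,\dots,t\}$, let $Q_J$ consist of all edges at the vertices $x_i,p_i$ with $i\in J\cup\{0\}$, except the edges $x_0y_j,x_jy_j$ with $j\in J$. A maximal matching avoiding $Q_J$ would miss these $p_i$, so it would match these $|J|+1$ vertices $x_i$ to the $|J|$ vertices $y_j$. Hence $Q_J$ is valid.

Let $j\in J\setminus J'$. Take the edges $x_0y_j$ and $x_jp_j$, the edges $x_iy_i$ for $i\neq0,j$, and the edges of $M$ that meet no $x_i$. This matching avoids $Q_J\cap Q_{J'}$. It covers $\Gamma(W)$, which contains an end of every edge of $Q_J$. By (M), $Q_J\cap Q_{J'}$ is not valid. So the $2^t$ sets $Q_J$ contain distinct primes.
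\end{proof}

We measure difficulty by the depth of case analysis needed, following the rank of decision trees~\cite{EH} and Kullmann's hierarchy of unit propagation~\cite{Kul}. Three kinds of questions may be asked about an unknown maximal matching:
\begin{itemize}
\item Does it contain the edge $e$? The answer declares $e$ \emph{in} or \emph{out}.
\item Does it cover the vertex $v$? The answer declares $v$ \emph{busy} or \emph{idle}.
\item Does it cover both ends of $e$? A negative answer declares $e$ \emph{tight}.
\end{itemize}
A \emph{state} is a set of answers to distinct questions. An end of an in-edge is \emph{settled}. A state is \emph{coherent} if the following two conditions hold.
\begin{itemize}
\item[(C1)] For each edge, the answers about its two ends and the answer to its third question do not contradict one another.
\item[(C2)] Some matching, not necessarily maximal, agrees with all answers of the first two kinds and covers every neighbour of an idle vertex.
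\end{itemize}
Coherence can be tested in polynomial time by bipartite matching.

The \emph{height} $h(\sigma)$ of an incoherent state is $0$. For a coherent state, it is the least $k\geq1$ such that some unanswered question has opposite answers $\alpha,\bar\alpha$ with
\[
h(\sigma+\alpha)\leq k-1\quad\text{and}\quad h(\sigma+\bar\alpha)\leq k.
\]
It is $\infty$ if there is no such $k$. Induction on the number of unanswered questions shows that adding answers never increases the height. A coherent state that answers every question describes a maximal matching. Hence $h(\sigma)$ is finite exactly when no maximal matching agrees with $\sigma$.

For $k\geq1$, the inequality $h(\sigma)\leq k$ can be decided in time $n^{O(k)}$. Search recursively for an answer $\alpha$ with $h(\sigma+\alpha)\leq k-1$, add $\bar\alpha$, and repeat. Accept if the state becomes incoherent, and reject if no such $\alpha$ is left. This is correct because, for such an $\alpha$, we have $h(\sigma)\leq k$ if and only if $h(\sigma+\bar\alpha)\leq k$.

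Let $\sigma_Q$ be the state that declares the edges of $Q$ out. The next proof repeatedly eliminates half of the large primes, in the manner of the size--width arguments for resolution~\cite{BP}.

\begin{proposition}\label{pro:height}
Let $t=\lfloor\log_2N\rfloor+1$. If $Q_0$ is valid, then $h(\sigma_{Q_0})=O(t^2\log n)$.
\end{proposition}

\begin{proof}
The height is finite. Put $p=\lfloor\log_{4/3}n\rfloor+1$, and suppose that $h(\sigma_{Q_0})\geq pt(12t+1)+3$.

\emph{(1) Saturated states.} A state is \emph{saturated} if every additional answer lowers its height. Every state of finite height has a saturated extension of the same height. In a saturated state of height $k\geq2$, every additional answer gives height exactly $k-1$, since a smaller value would make the height at most $k-1$.

To \emph{impose} an answer is to add it, if it is absent, and pass to a saturated extension of the same height. We start from a saturated extension of $\sigma_{Q_0}$ of the same height and impose at most $pt(12t+1)$ answers. So the height stays at least $3$.

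A saturated state of height at least $2$ contains every answer whose opposite would make it incoherent. It therefore has the following properties.
\begin{itemize}
\item The edges at an idle vertex are out, and its neighbours are busy.
\item A settled vertex is busy, and all its edges but one are out.
\item If one end of a tight edge is busy, the other is idle.
\item A vertex that is not idle has an edge that is not out, so one imposition settles it.
\end{itemize}

\emph{(2) Any $s$ vertices span at most $2ts$ tight edges.} Otherwise the tight edges contain a connected subgraph of minimum degree at least $2t+1$. For this argument only, impose an answer for one of its vertices if it has none. By (1), one side of the subgraph is then idle. Now (C2) and Lemma~\ref{lem:dense} give $N\geq2^t$, contrary to the choice of $t$.

\emph{(3) Phases.} Throughout a phase we keep a fixed valid set $Q$ of out-edges, which in the first phase is $Q_0$. We also keep a set $T$ of idle vertices, empty at the start of each phase. A vertex enters $T$ only at the moment it becomes idle. Let $U$ be the set of idle vertices outside $T$, and let $Z$ consist of $T$ and the settled vertices. We maintain the following invariant.
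\begin{quote}
If $vw\in Q$ and $v\in T$, then $w$ is settled or $w\in\Gamma(U)$.
\end{quote}
A vertex is \emph{live} if it is not settled, not idle and not in $\Gamma(U)$. An edge is live if both its ends are. Since $U$ only grows, the set of live edges only shrinks, also between phases. An edge that is not live has a busy end. By (C2) and (M), every valid set of out-edges therefore contains a live edge.

Let $Q'$ be obtained from $Q$ by adding all edges that meet $Z\cup U$, and then deleting all edges with both ends in $Z$. Its edges are out, and its live edges belong to $Q$. We claim that $Q'$ is valid.

Suppose that a maximal matching $M$ avoids $Q'$. No edge of $M$ has exactly one end in $Z$. Also $M$ misses $U$, so it covers $\Gamma(U)$. Replace the edges of $M$ inside $Z$ by the in-edges. The result is a matching that avoids $Q$. It covers an end of every edge disjoint from $Z$ and of every edge with a settled end. Any other edge of $Q$ has the form $vw$ with $v\in T$ and $w$ not settled. By the invariant $w\in\Gamma(U)$, and $w\notin T$ because $w$ is busy. Thus $w$ is still covered. By (M) this contradicts the validity of $Q$, which proves the claim.

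\emph{(4) Removing an edge.} Let $L$ be the current set of live edges of $Q$. An edge $uv\in L$ is \emph{removable} if it is not tight, or if one of its ends has degree at most $12t$ in $L$. We \emph{remove} it by putting both ends into $Z$ with at most $12t+1$ impositions, as follows.

If $uv$ is not tight, impose that both ends are covered. They become busy, and we settle each of them.

Otherwise let $v$ be an end of degree at most $12t$ in $L$. It is not idle. It is not busy either, because $u$ is not idle. In particular, no neighbour of $v$ is idle. Impose that $v$ is idle and put $v$ into $T$. Its neighbours become busy, and we settle those that were joined to it in $L$, including $u$. Its other neighbours in $Q$ were neither live nor idle, so the invariant is preserved.

A removed edge stays outside $Q'$ for the rest of the phase. At most $|L|/(6t)$ vertices have degree above $12t$ in $L$. By (2), they span at most $|L|/3$ tight edges. So at least $2|L|/3$ edges are removable.

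\emph{(5) Counting.} Let $L_0$ be the value of $L$ at the start of the phase, and let $m=|L_0|\geq1$. The phase ends as soon as $Q'$ contains a prime with at most $3m/4$ live edges. That prime is the set $Q$ of the next phase.

Call a prime \emph{heavy} if it contains more than $3m/4$ edges of $L_0$ and no edge removed in this phase. While the phase lasts, every prime inside $Q'$ is heavy, and $|L|>3m/4$. So heavy primes exist, and more than $m/2$ edges are removable. A heavy prime misses fewer than $m/4$ edges of $L_0$, so it contains more than half of the removable edges. Some removable edge therefore lies in more than half of the heavy primes, and we remove that edge.

Since $N<2^t$, the phase ends after at most $t$ removals. After $p$ phases we have a valid set of out-edges with at most $(3/4)^pn<1$ live edges. This contradicts (3).
\end{proof}

\begin{theorem}\label{th:quasi}
If $F$ is simplifiable, the canonical disjunctive database for the S-repairs can be computed in time $2^{O(\log^4(n+N))}$.
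\end{theorem}

\begin{proof}
First consider the maximal matchings of $H$. We test whether $Q$ is valid, without knowing $N$, by trying $k=1,2,\dots$ in turn. If $h(\sigma_Q)\leq k$, answer yes. Otherwise scan the edges once, adding each to a copy $Q^*$ of $Q$ if this keeps $h(\sigma_{Q^*})>k$. If the complement of $Q^*$ is then a maximal matching, answer no.

Both answers are correct whenever they are given. Once $k$ reaches the bound of Proposition~\ref{pro:height}, height above $k$ is equivalent to non-validity. If $Q$ is not valid, $Q^*$ is then a maximal non-valid set, so its complement is a maximal matching. Thus the test takes time $n^{O(t^2\log n)}$, and Proposition~\ref{pro:alg} gives the stated bound for $H$.

For simplifiable $F$, apply Lemma~\ref{lem:blocks} recursively. The depth is at most $|\Att|$, and the primes of a consistent block are its single facts. Every edge $e$ of $H$ lies in a prime: the complement of a maximal matching containing $e$ is not valid, but becomes valid when $e$ is added. So no graph or block in the recursion has more than $N$ primes.
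\end{proof}

\paragraph{Three keys.}
With a third key, a valid set can be difficult to verify even when there are few primes.

\begin{theorem}\label{th:three}
If $F$, or some $F-X$, has at least three minimal violating sets, then computing the canonical disjunctive database for the S-repairs is hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realize}(c) it suffices to construct grid graphs for Lemma~\ref{lem:hard}. Satisfiability is NP-complete for formulas $\varphi$ with three distinct variables per clause and at most four occurrences per variable~\cite{Tov}. Replace each variable by four copies, using a different copy in each occurrence. Let $\Phi_1$ be the resulting set of clauses. Let $\Phi_2$ consist of the binary clauses expressing a cycle of implications through the copies of each variable. Then $\Phi_1\cup\Phi_2$ is satisfiable exactly when $\varphi$ is, and each literal occurs at most once in each $\Phi_s$.

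\emph{(1) Construction.} For a literal $\ell$, put $j(\ell,1)=\ell$ and $j(\ell,2)=\neg\ell$. The graph has the following triples.
\begin{itemize}
\item For each occurrence of a literal $\ell$ in $\Phi_s$ there is a \emph{switch} $(s,s,j(\ell,s))$. The switches for $\Phi_s$ form a clique $C_s$.
\item The \emph{gadget} of a variable $x$ is $\{1,2\}\times\{x\}\times\{x,\neg x\}$. Its maximal independent sets are $\{(s,x,j(\ell,s)):s=1,2\}$ for $\ell=x$ and $\ell=\neg x$. We read such a set as saying that $\ell$ is true.
\item The \emph{gadget} of a clause $K\in\Phi_s$ consists of $|K|-1$ squares $\{a\}\times Y\times\{j(\ell,s):\ell\in K\}$. Each square has its own new symbol $a$. Its set of rows $Y$ consists of $s$ and $|K|-1$ new symbols of its own.
\end{itemize}
There are no edges between different gadgets or between $C_1$ and $C_2$. Each gadget vertex is adjacent to at most one switch. A switch \emph{touches}, that is, has neighbours in, exactly two gadgets. In the variable gadget it has one neighbour, which belongs to the set saying that its literal is true. In the clause gadget it has one neighbour in row $s$ of each square, and these neighbours form a clique.

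An independent subset of the gadget of $K$ can dominate any $|K|-1$ of the switches of $K$, but not all $|K|$. So an independent set of gadget vertices can dominate all switches exactly when $\varphi$ is satisfiable. Therefore $C_1\cup C_2$ is valid exactly when $\varphi$ is unsatisfiable.

\emph{(2) An exchange property.} If $I$ is a maximal independent set of a gadget $G$ and $c$ is a switch, then $I\setminus\Gamma(c)$ is a maximal independent set of $G\setminus\Gamma(c)$.

For a variable gadget this is immediate. In a clause gadget, $I$ contains at most one neighbour $v$ of $c$, and we may assume that it contains one. Then row $s$ of the square of $v$ is occupied by $I$. If another row of that square were unoccupied, some column would be too, and their common vertex could be added to $I$. So all rows and columns are occupied. Every neighbour of $v$ in the square is therefore dominated by $I\setminus\{v\}$. The other neighbours of $v$ in $G$ lie in $\Gamma(c)$.

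\emph{(3) Few primes.} Let $\varphi$ be unsatisfiable. Divide the repairs into three families according to the nonempty set $S$ of those $s$ for which the repair meets $C_s$. Every prime is a union of three primes, one for each family. So it suffices to give a polynomial bound for a fixed $S$. Below, ``bounded'' means bounded by an absolute constant.

Delete the cliques $C_s$ with $s\in S$ and all edges between switches. Call the remaining components \emph{cells}. By the choice of $\Phi_1$ and $\Phi_2$ they have bounded size. For $S=\{1,2\}$ they are the gadgets.

A \emph{selection} $Z$ consists of one switch from each $C_s$ with $s\in S$. For a selection $Z$, or for $Z=\emptyset$, consider the gadget vertices of a cell that lie outside $\Gamma(Z)$. A \emph{$Z$-option} of the cell is a maximal independent set of these vertices that also dominates the switches in the cell. A repair in our family consists of a selection $Z$ and one $Z$-option for each cell.

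Let $P$ be a prime of the family. A cell \emph{kills} $Z$ if $P$ meets all its $Z$-options, and it is \emph{dead} if it kills $\emptyset$. Validity means that every selection disjoint from $P$ is killed by some cell. A dead cell kills every selection that does not touch it. A cell that is not dead can kill $Z$ only if $Z$ has two members and both touch it. Indeed, if at most one member touches it, then by (2) deleting $\Gamma(Z)$ from an $\emptyset$-option gives a $Z$-option; the deleted vertices are adjacent to no switch in the cell.

We show that a bounded number of cells kill all selections disjoint from $P$. A selection touches at most four cells, so five dead cells suffice. Suppose that there are at most four dead cells, and let $B$ be the bounded set of switches that touch them. Call a selection \emph{exceptional} if it is disjoint from $P$ and no dead cell kills it. It must be a pair $(c,c')\in C_1\times C_2$ touching a common gadget.

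If such a pair has $c'\notin B$, then $(c,c'')$ is exceptional for every $c''\in C_2\setminus(P\cup B)$. All these $c''$ then touch one of the two gadgets of $c$, so their number is bounded. Hence the second members of exceptional pairs lie in a bounded set, and by symmetry so do the first members. One further cell for each exceptional pair suffices.

By minimality, the set $P_0$ of gadget vertices in $P$ is bounded, which leaves polynomially many choices for it. If $|S|=1$, the rest of $P$ consists of the switches that are not killed, so it is determined by $P_0$. If $|S|=2$, the rest of $P$ is a minimal vertex cover of the bipartite graph of pairs that are not killed. A gadget disjoint from $P_0$ kills nothing. So the switches of $C_s$ that touch no gadget meeting $P_0$ have identical neighbourhoods in this bipartite graph, and a minimal cover contains all of them or none. The number of other switches is bounded, and hence so is the number of covers.
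\end{proof}

\begin{corollary}
Let $F$ consist of keys. If at most two of them are inclusion-minimal, the canonical database for the S-repairs can be computed in output-quasi-polynomial time. Otherwise computing it is hard.
\end{corollary}

\begin{proof}
In the first case $F$ is simplifiable. In the second, the minimal keys are the minimal violating sets.
\end{proof}

\section{Cardinality-based repairs}\label{sec:card}

For C-repairs we obtain a dichotomy over all sets of functional dependencies. Its positive side rests on the following extension of~\cite{BEG}. As in that paper, we describe primes by violations of Hall's condition. We grow these violations much as cuts are grown in~\cite{PS}.

\begin{proposition}\label{pro:weighted}
The primes of the maximum-weight matchings of a bipartite graph with positive weights can be listed with polynomial delay and space.
\end{proposition}

\begin{proof}
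We use Hall's theorem and two other classical facts~\cite{Sch}. First, an optimal solution of the dual linear program gives a subgraph $H$ and a vertex set $R$ such that the maximum-weight matchings are exactly the matchings of $H$ that cover $R$. Second, let $A$ and $B$ be the sides of $H$. By the Mendelsohn--Dulmage theorem, a subgraph has a matching covering $R$ if and only if it has one covering $R\cap A$ and one covering $R\cap B$.

Call a prime $Q$ an \emph{$A$-prime} if no matching of $H-Q$ covers $R\cap A$. Define $B$-primes symmetrically. Every prime is of at least one kind. We first list the $A$-primes.

\emph{(1) Pairs.} A \emph{pair} $\pi=(X,Y)$ consists of a nonempty $X\subseteq R\cap A$ and a set $Y\subseteq B$ such that $X\setminus\{x\}$ can be matched onto $Y$ for every $x\in X$. The set $Q(\pi)$ of edges from $X$ to $B\setminus Y$ is valid, and hence nonempty. A vertex $b\in B\setminus Y$ is \emph{free} for $\pi$ if $H-X-Y-b$ has a matching that covers all its vertices in $R$. We call this matching a \emph{witness} for $b$. The pair is \emph{complete} if all of $\Gamma(X)\setminus Y$ is free. These properties can be tested in polynomial time.

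The map $\pi\mapsto Q(\pi)$ is a bijection from complete pairs to $A$-primes. Indeed, let $\pi$ be complete and $xb\in Q(\pi)$. Combine $xb$, a matching of $X\setminus\{x\}$ onto $Y$, and a witness for $b$. The result covers $R$ and meets $Q(\pi)$ only in $xb$. So $Q(\pi)$ is an $A$-prime. It determines $X$ as the set of $x$ for which $(R\cap A)\setminus\{x\}$ can be covered in $H-Q(\pi)$. It determines $Y$ as the neighbourhood of $X$ in that graph.

Conversely, let $Q$ be an $A$-prime. Take a minimal $X\subseteq R\cap A$ that violates Hall's condition in $H-Q$, and let $Y$ be its neighbourhood there. Then $\pi=(X,Y)$ is a pair and $Q(\pi)\subseteq Q$, so $Q(\pi)=Q$. For each $xb\in Q$, some matching covers $R$ and meets $Q$ only in $xb$. It matches $X\setminus\{x\}$ onto $Y$, so $b$ is free.

\emph{(2) Completion.} Write $(X,Y)\leq(X^*,Y^*)$ if $X\subseteq X^*$, $Y\subseteq Y^*$, and $X^*\setminus X$ can be matched onto $Y^*\setminus Y$.

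The \emph{completion} $\hat\pi$ of a pair $\pi=(X,Y)$ is computed as follows. Find, by a fixed algorithm, a matching $M$ of $(R\cap A)\setminus X$ into $B\setminus Y$. Start with the set $W$ of vertices in $\Gamma(X)\setminus Y$ that are not free. Repeatedly add to $W$ the neighbours outside $Y$ of the $M$-mates of its members. Let $Z$ be the set of these mates, and put $\hat\pi=(X\cup Z,Y\cup W)$. The completion is undefined if $M$ or a required mate does not exist, or if the result is not a complete pair.

We claim that if $\pi\leq\pi^*=(X^*,Y^*)$ and $\pi^*$ is complete, then $\hat\pi$ is defined and $\hat\pi\leq\pi^*$. Let $\mu$ match $X^*\setminus X$ onto $Y^*\setminus Y$. Together with any witness for $\pi^*$, it shows that $M$ exists. Draw an arc from each $b\in Y^*\setminus Y$ to every neighbour of $\mu(b)$ outside $Y$. Let $W_0$ be the set of vertices of $Y^*\setminus Y$ from which no directed path leaves $Y^*$.

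Every $b\in\Gamma(X)\setminus(Y\cup W_0)$ has a path, possibly of length zero, to some $b'\in\Gamma(X^*)\setminus Y^*$. Shift $\mu$ along this path and add a witness that $b'$ is free for $\pi^*$. This shows that $b$ is free for $\pi$. So the initial $W$ lies in $W_0$. Moreover $\Gamma(\mu(W_0))\subseteq Y\cup W_0$, so $M$ matches $\mu(W_0)$ onto $W_0$. All the required mates therefore exist, and $W$ stays inside $W_0$.

At the end $|Z|=|W|$ and $\Gamma(Z)\subseteq Y\cup W$. Each vertex of $Z$ is reached from $X$ by an $M$-alternating path, and shifting $M$ along these paths shows that $\hat\pi$ is a pair. Any matching that covers $Z$ and misses $Y$ matches $Z$ onto $W$. Applied to $\mu$, this gives $\hat\pi\leq\pi^*$. Finally, every vertex of $\Gamma(X\cup Z)\setminus(Y\cup W)$ lies in $\Gamma(X)$ and is free for $\pi$. Its witness matches $Z$ onto $W$, so it is also free for $\hat\pi$. The claim follows.

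\emph{(3) Traversal.} The \emph{successors} of a dummy root are the completions of the pairs $(\{x\},\emptyset)$. The successors of a complete pair $(X,Y)$ are the completions of $(X\cup\{a\},Y\cup\{b\})$, for $b\in\Gamma(X)\setminus Y$ and $a\in(R\cap\Gamma(b))\setminus X$. These enlargements are pairs: match $b$ to $a$ or, when $a$ is the omitted vertex, to a neighbour in $X$.

Let $\pi^*$ be complete. Since $(\{x\},\emptyset)\leq\pi^*$ for $x\in X^*$, the root has a successor $\leq\pi^*$. So does every complete $\pi\leq\pi^*$ other than $\pi^*$. Indeed, $X$ is then a proper subset of $X^*$, so it can be matched into $Y^*$. As $|X|>|Y|$, it has a neighbour $b\in Y^*\setminus Y$. Take $a=\mu(b)$ and apply (2).

Starting at the root and always taking the first successor $\leq\pi^*$, we therefore reach $\pi^*$ in at most $|A|$ steps. Define the \emph{parent} of $\pi^*$ as the node just before it. Parents are computable in polynomial time and have smaller first components, so they define a tree of depth at most $|A|$. The children of a node are found by computing the parents of its distinct successors. A depth-first traversal, that is, reverse search~\cite{AF}, lists the $A$-primes with polynomial delay and space.

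We merge the two lists by the method of~\cite{DS}. Go through the $A$-primes. Print each one that is not a $B$-prime, and for each of the others print the next $B$-prime instead. Then print the remaining $B$-primes.
\end{proof}

\begin{theorem}\label{th:card}
Let $F$ be a set of functional dependencies. If $F$ is simplifiable, the canonical disjunctions for the C-repairs can be listed with polynomial delay and space. Otherwise computing them is hard.
\end{theorem}

\begin{proof}
Let $F$ be simplifiable. The weights in Lemma~\ref{lem:blocks} are computed recursively by maximum-weight matching. For each prime $P$ produced by Proposition~\ref{pro:weighted}, run through the primes of the blocks $D_e$, $e\in P$, in nested loops, restarting their enumerations as needed. None of these lists is empty. Each level of recursion multiplies delay and space by a polynomial, and there are at most $|\Att|$ levels.

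Now let $F$ not be simplifiable. Erasing splits repeatedly leads to a set with violating sets and no split. It cannot have just one minimal violating set $X$, since $(X,X^+)$ would be a split. If it has exactly two, their closures differ, so one is not contained in the closure of the other. By Lemma~\ref{lem:realize}, $F$ therefore realizes occurrence graphs of monotone CNFs or grid graphs. We apply Lemma~\ref{lem:hard} in both cases.

Given a 3CNF $\varphi$, take a new variable $z$. Form the clauses $z\vee K$ for each clause $K$ of $\varphi$, and $\neg z\vee\neg x$ for each variable $x$ of $\varphi$. For every variable $x$, including $z$, add a variable $x'$ and the clauses $x\vee x'$ and $\neg x\vee\neg x'$. In the clauses $z\vee K$, replace each $\neg x$ by $x'$. The resulting formula $\psi$ is monotone and has clauses of size at most four. It has exactly one satisfying assignment with $z$ true. It has one with $z$ false if and only if $\varphi$ is satisfiable.

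\emph{Occurrence graphs.} Since $\psi$ is satisfiable, a C-repair of its occurrence graph picks one occurrence from each clause, no two of them complementary. The occurrence of $z$ in $z\vee z'$ forms a valid set exactly when $\varphi$ is unsatisfiable. In that case the satisfying assignment is unique. There is then one prime for each clause, consisting of its true occurrences.

\emph{Grid graphs.} Let $o_1,\dots,o_m$ be the occurrences of a variable $x$ in $\psi$, where $m\geq2$ and indices are taken modulo $m$. Introduce the triples
\[
u_{x,i}=(x,o_i,o_i),\qquad v_{x,i}=(x,o_i,o_{i+1}).
\]
They form an induced cycle. For an occurrence $o=o_i$ in a clause $K$, add $(o,K,K)$, $(o,o,K)$ and $(o,o,w)$. Here $w=o_{i+1}$ if the occurrence is positive, and $w=o_i$ if it is negative. These three triples form a path whose last vertex is adjacent to $v_{x,i}$ or $u_{x,i}$, respectively. The only other edges join the triples $(o,K,K)$ of one clause.

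The vertices are partitioned into the cliques $\{u_{x,i},v_{x,i}\}$, $\{(o,o,K),(o,o,w)\}$ and $\{(o,K,K):o\in K\}$. An independent set that meets all these cliques contains, for each $x$, either all $u_{x,i}$ (read as $x$ true) or all $v_{x,i}$ (read as $x$ false). It can contain $(o,K,K)$ only if the literal at $o$ is true. Conversely, every satisfying assignment gives such a set. These sets are therefore the C-repairs, and $\{u_{z,1}\}$ is valid exactly when $\varphi$ is unsatisfiable.

In that case all C-repairs have the same cycle vertices. Their remaining choices are made independently for each clause, among at most twelve vertices. Every prime is then a single cycle vertex or lies within the vertices of one clause, so $N=O(n)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have classified all sets of functional dependencies by the worst-case size of the canonical disjunctive database for S-repairs. Assuming $\mathrm{P}\neq\mathrm{NP}$, we have also determined for which of them the canonical database for C-repairs has an output-polynomial algorithm. For S-repairs and keys, the boundary of output-quasi-polynomial time lies between two and three minimal keys, unless NP has quasi-polynomial algorithms.

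Three questions remain open. We do not know whether the bound of Theorem~\ref{th:quasi} can be made polynomial. Theorems~\ref{th:quasi} and~\ref{th:three} leave the complexity for S-repairs undetermined for some sets, such as $\{A\to B,\ B\to C\}$. Finally, for C-repairs and sets not equivalent to a chain, we know that the size is exponential but have not determined the base.

\begin{thebibliography}{99}\small

\bibitem{ABC} M.~Arenas, L.~Bertossi and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.

\bibitem{AF} D.~Avis and K.~Fukuda. Reverse search for enumeration. \emph{Discrete Applied Mathematics} 65, 1996.

\bibitem{BP} P.~Beame and T.~Pitassi. Simplified and improved resolution lower bounds. In \emph{FOCS}, 1996.

\bibitem{Berge} C.~Berge. \emph{Hypergraphs: Combinatorics of Finite Sets}. North-Holland, 1989.

\bibitem{BEG} E.~Boros, K.~Elbassioni and V.~Gurvich. Algorithms for generating minimal blockers of perfect matchings in bipartite graphs and related problems. In \emph{ESA}, LNCS 3221, 122--133, 2004.

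\bibitem{BGH} E.~Boros, V.~Gurvich and P.~L.~Hammer. Dual subimplicants of positive Boolean functions. \emph{Optimization Methods and Software} 10, 1998.

\bibitem{BGMU} E.~Boros, V.~Gurvich, M.~Milani\v{c} and Y.~Uno. Conformal hypergraphs: duality and implications for the upper clique transversal problem. arXiv:2309.00098.

\bibitem{DS} A.~Durand and Y.~Strozecki. Enumeration complexity of logical query problems with second-order variables. In \emph{CSL}, 2011.

\bibitem{EH} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation} 82, 1989.

\bibitem{FK} M.~L.~Fredman and L.~Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{Journal of Algorithms} 21, 1996.

\bibitem{KKW} Y.~Kobayashi, K.~Kurita and K.~Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

\bibitem{Kul} O.~Kullmann. Investigating a general hierarchy of polynomially decidable classes of CNF's based on short tree-like resolution proofs. ECCC TR99-041, 1999.

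\bibitem{LLR} E.~L.~Lawler, J.~K.~Lenstra and A.~H.~G.~Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal on Computing} 9, 1980.

\bibitem{LKR} E.~Livshits, B.~Kimelfeld and S.~Roy. Computing optimal repairs for functional dependencies. In \emph{PODS}, 2018. arXiv:1712.07705.

\bibitem{LKW} E.~Livshits, B.~Kimelfeld and J.~Wijsen. Counting subset repairs with functional dependencies. \emph{Journal of Computer and System Sciences} 117, 154--164, 2021.

\bibitem{LB} A.~Lopatenko and L.~Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. In \emph{ICDT}, 2007.

\bibitem{MCM} C.~Molinaro, J.~Chomicki and J.~Marcinkowski. Disjunctive databases for representing repairs. arXiv:0811.2117, 2008.

\bibitem{MM} J.~W.~Moon and L.~Moser. On cliques in graphs. \emph{Israel Journal of Mathematics} 3, 1965.

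\bibitem{PS} J.~S.~Provan and D.~R.~Shier. A paradigm for listing $(s,t)$-cuts in graphs. \emph{Algorithmica} 15, 1996.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tov} C.~A.~Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8, 1984.

\end{thebibliography}

\end{document}
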